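# Data-independent auxiliary variables cannot replace mixture factors in mean field variational inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field variational inference can accommodate a spike-and-slab prior either by rewriting the prior with auxiliary variables or by making the variational factors mixtures. Spence (2020) showed that the most obvious rewriting collapses onto one mixture component, and developed the second approach. I bound what any other rewriting can achieve. Allow any number of auxiliary variables, any joint prior on them, and any measurable map from them to the coefficients, all fixed before the data are seen. Let each factor mix boundedly many fixed atoms with $r$ slabs, where a slab is a Gaussian of any dimension or a log-concave distribution of bounded dimension. For regression with a fixed number $P$ of coefficients, $r\le 2^{P-1}$, and noise tending to zero, the best worst-case Kullback–Leibler error lies between $(P-1)\log 2-\log r-o(1)$ and $P\log 2-\log r$. With $r=1$, auxiliary variables can cure the collapse for one coefficient but not for two. If the rewriting may depend on the correlation matrix of the predictors, a second example, with an increasingly sparse prior, still forces an error linear in $P$ for fixed $r$. On that example, mixtures of non-overlapping exponential families are asymptotically optimal.

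## 1 Introduction

Mean field variational inference (VI) approximates a posterior $\Pi$ by a product distribution $q$ chosen to minimize $\mathrm{KL}(q\|\Pi)$ [2]. Its accuracy depends on the variables in which the model is written. For a spike-and-slab prior, the textbook choice adds an indicator of the mixture component. Spence [1, Theorem 3] proved that this fails even for one coefficient: as the spike narrows, the variational probability of the spike tends to zero or one. His remedy, which generalizes earlier model-specific schemes [3, 4], keeps the whole mixture inside one factor. He showed that mixtures of exponential families with non-overlapping supports are again exponential families and can remain conjugate.

That analysis rules out only one set of auxiliary variables, and there are reasons to hope for a better set. Reparameterization can greatly improve VI [5]. Independent variables passed through a nonlinear map can induce rich dependence [6]. Moreover, a product of $n$ two-component factors already has $2^n$ components, and $n$ can be as large as one likes.

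The closest existing results do not settle the matter. Sheng, Wu and González-Sanz [7] prove that mean field VI collapses when the modes are separated along two coordinates. A change of variables can destroy that hypothesis, and they propose one as a remedy. Li, Golub and Lu [8] compute the cost of one particular augmentation of the spike-and-slab prior. They also note that mixing $K$ products gains at most $\log K$, a bound going back to [9]. This gives no constraint when the number of factors is unlimited.

Here I prove a lower bound for all data-independent choices of auxiliary variables at once. It says that if the posterior has several sharp modes whose locations vary pairwise independently across datasets, then on most datasets an approximation with bounded error retains no more modes than a *single* factor has slabs. For spike-and-slab regression at low noise, this determines the best worst-case error to within one bit.

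Section 2 shows that the failure found in [1] can be repaired with auxiliary variables. Section 3 states the general limit on such repairs, and Section 4 applies it to two examples. All proofs are in the Appendix.

## 2 A Motivating Example

As in [1], I use the LDpred model [10], a regression model for genetic effects at $P$ positions:
$$
\beta_j\overset{\text{i.i.d.}}{\sim}p_0\delta_0+(1-p_0)\mathcal N(0,1),\qquad 
\hat\beta\mid\beta\sim\mathcal N(\mathbf X\beta,\varepsilon^2\mathbf X).
$$
Here $\mathbf X$ is a positive definite correlation matrix. The likelihood is
$$
\mathcal L(\beta)\propto\exp\{(2\hat\beta^T\beta-\beta^T\mathbf X\beta)/(2\varepsilon^2)\}.
$$
The *support* of $\beta$ is its set of nonzero positions.

A *scheme* consists of:

- a prior $\Pi_0$ for variables $U=(U_1,\dots,U_n)$ in Euclidean spaces $\mathcal U_1,\dots,\mathcal U_n$;
- a measurable map $h$ such that $\beta=h(U)$ has the spike-and-slab prior;
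- a variational family of products $q=q_1\otimes\dots\otimes q_n$.

The posterior is $\Pi(du)\propto\mathcal L(h(u))\Pi_0(du)$. The *gap* of the scheme on a dataset is $\inf_q\mathrm{KL}(q\|\Pi)$, which equals the log evidence minus the best evidence lower bound.

Take $P=1$. In the usual schemes, the continuous variable must follow one distribution when the coefficient is zero and a very different one when it is not. A product cannot do both. However, the distribution of an unused variable is ours to choose, as with the pseudo-priors of Carlin and Chib [11]. The posterior is undecided only when $|\hat\beta|$ is near a known threshold, so this choice can be tuned in advance.

**Theorem 1.** *Let $P=1$ and fix $p_0\in(0,1)$. For each small $\varepsilon$ there is a scheme, not depending on $\hat\beta$, with one three-valued factor and one Gaussian factor, whose gap is $O(1/\log(1/\varepsilon))$ uniformly in $\hat\beta$.*

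By Pinsker's inequality, this scheme recovers the posterior probability of the spike with uniformly vanishing error. A lower bound against all schemes therefore needs a different example from the one in [1].

## 3 The flexibility of a product

Fix integers $m\ge3$ and $d\ge1$ for the rest of the paper. All constants may depend on them. A *slab* is either a Gaussian of any dimension and any covariance, possibly degenerate, or a distribution with a log-concave density on an affine subspace of dimension at most $d$.

A variational family, or a scheme, has *order $r$* if there are sets $\mathcal Z_i\subset\mathcal U_i$ of at most $m$ points such that every allowed $q_i$ is a mixture of a distribution on $\mathcal Z_i$ and $r$ slabs. The weights and slabs are fitted freely, and the slabs may overlap. There is no limit on $n$.

Order one includes Bernoulli factors, full-covariance Gaussian factors, and the spike-and-slab factors of [1]. It also includes every standard conjugate prior [12] on a natural parameter of dimension at most $d$, because these priors are log-concave.

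In the following theorem the posterior has $K$ modes, and each mode has $M$ possible locations. A dataset specifies a vector $a\in[M]^K$ of locations, where $[M]=\{1,\dots,M\}$.

**Theorem 2.** *Fix $K\ge2$, $1\le r\le K$, and $\Lambda,G,\delta>0$. The following holds for every $M$ that is large enough in terms of these numbers, $m$ and $d$.*

*Take any variational family of order $r$ on any product $\mathcal U_1\times\dots\times\mathcal U_n$. For $k\in[K]$ and $b\in[M]$, let the cells $C_{k,b}$ be disjoint measurable sets, and let $\mu_{k,b}$ be a probability measure on $C_{k,b}$. Let $A$ be a random element of $[M]^K$ with*
$$
\Pr(A_j=b',\,A_k=b)\le\Lambda/M^2\qquad\text{for all }j\ne k\text{ and all }b,b'. \tag{1}
$$
*For each possible value $a$ of $A$, let $\Pi_a$ be a probability measure within total variation distance $1/M$ of $\mu_a=K^{-1}\sum_k\mu_{k,a_k}$. Then, with probability at least $1-\delta$ over $A$:*

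1. *every $q$ in the family with $\mathrm{KL}(q\|\Pi_A)\le G$ puts mass at least $1-\delta$ on a union of $r$ of the cells $C_{k,A_k}$;*
2. *every $q$ in the family has $\mathrm{KL}(q\|\Pi_A)\ge\log(K/r)-\delta$.*

Nothing is assumed about the shapes of the cells or how they lie relative to the coordinates. This is why the theorem survives arbitrary reparameterization.

The idea is that a posterior draw reveals the location of its own mode and almost nothing about any other. Draws from $q$ inherit this property. If two different factors revealed two different locations, independence would make them sometimes reveal both together. So a single factor must carry all the locations, and it needs a separate slab for each.

Combining coordinates from two modes is also the mechanism in [7]. Here the relevant coordinate has to be found without any geometric information. I find it by scanning for a pivotal factor, much as in pivotal voter proofs of Arrow's theorem [13].

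## 4 Applications

### 4.1 Rewriting the prior

The schemes compared in [1] are representations of the prior, chosen without reference to $(\mathbf X,\hat\beta)$. Since (1) concerns only pairs of modes, $P$ parameters can move exponentially many modes in the required way.

**Theorem 3.** *Fix $P\ge2$, $p_0\in(0,1)$, $1\le r\le2^{P-1}$ and $\delta\in(0,1)$. For every sufficiently small $\varepsilon$ there is a finite, nonempty set $\mathcal D$ of datasets $(\mathbf X,\hat\beta)$ with the following properties.*

1. *On each dataset in $\mathcal D$, the off-diagonal entries of $\mathbf X$ are at most $\delta$ in absolute value. The posterior of the support is within total variation $\delta$ of uniform on the $2^{P-1}$ supports containing one fixed position.*
2. *Take any scheme of order $r$ that does not depend on the dataset. On at least a $1-\delta$ fraction of $\mathcal D$, its gap is at least*
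$$
(P-1)\log2-\log r-\delta,
$$
*and each of its variational distributions with $\mathrm{KL}(q\|\Pi)\le1/\delta$ puts mass at least $1-\delta$ on $r$ supports.*

*Conversely, there is a scheme of order $r$ whose gap is at most $P\log2-\log r$ on every dataset. When $r$ is a power of two, it can be built from Bernoulli factors and one mixture of Gaussians with fixed, non-overlapping supports.*

For $P=2$ and $r=1$, one coefficient is zero with posterior probability about $1/2$. Every scheme must then either report a probability within $\delta$ of zero or one, or incur an error above $1/\delta$. The thresholding that [1] found for one scheme thus holds for all data-independent schemes of order one, including the remedy proposed there. By Theorem 1, two positions are the fewest for which this can happen.

For general $P$, keeping the worst-case gap below $G$ as $\varepsilon\to0$ requires at least $2^{P-1}e^{-G}$ slabs in a single factor.

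### 4.2 Schemes tailored to the correlation matrix

In genetics, $\mathbf X$ is usually known before $\hat\beta$, so a scheme might exploit it. With a Gaussian prior, whitening would make mean field VI exact. The next example shows that nothing comparable is available for spike-and-slab priors in general.

Let $\mathbf X_{K,N}$ describe $N$ uncorrelated loci, each consisting of $K$ pairs of positions. Within a locus, two positions have correlation $0$ if they form a pair and $9/20$ otherwise. Thus $P=2KN$.

**Theorem 4.** *Fix $K\ge2$, $N\ge1$ and $1\le r\le K$. Let $\mathbf X=\mathbf X_{K,N}$ and $(1-p_0)/p_0=e^{-1/(4\varepsilon^2)}$. There are finite sets $\mathcal D_\varepsilon$ of observations such that*
$$
\lim_{\varepsilon\to0}\ \inf_{\text{schemes of order }r}\ \max_{\hat\beta\in\mathcal D_\varepsilon}\ \mathrm{gap}=N\log(K/r).
$$
*The schemes may depend on $\mathbf X$, $p_0$ and $\varepsilon$, but not on $\hat\beta$. The limit is attained by non-overlapping mixtures of Gaussians without auxiliary variables. For $r=1$ it is attained by the coordinatewise spike-and-slab family of [1].*

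Taking $K=3r$ gives a limiting gap of $P\log 3/(6r)$.

## 5 Discussion

These results give a precise sense in which the mixture factors of [1] are necessary. Adding variables, however they are designed, does not substitute for adding slabs to a factor. The results also limit the mixture approach itself: in the worst case, each doubling of the number of slabs gains about one bit.

The scheme must be fixed before $\hat\beta$ is seen, and $\beta$ must be a function of the variables being approximated. Transformations fitted to the observations, such as normalizing flows or the rotations of [7], are not covered. Neither are methods that integrate $\beta$ out.

The lower bounds concern constructed datasets, with $P$ fixed and $\varepsilon\to0$, and the convergence given by the proofs is slow. They do not contradict the good performance on simulated data reported in [1]. I do not know whether the one-bit difference in Theorem 3 can be closed, or whether Theorem 4 holds uniformly in $N$.

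## Broader Impact

This work is theoretical. Variational inclusion probabilities are used to prioritize genetic variants, and the examples show that they can be confidently wrong even when the optimization is exact. Rewriting the model does not remove the need to check them.

## Appendix A: Proof of Theorem 1

Let $v=\varepsilon^2/(1+\varepsilon^2)$. Define $z>0$ by $e^{z^2/2}=p_0/((1-p_0)\sqrt v)$, so that $z^2\sim2\log(1/\varepsilon)$. Define $y$ by $\hat\beta/(1+\varepsilon^2)=y\sqrt v$. The posterior of $\beta$ is
$$
(1-w)\delta_0+w\,\mathcal N(y\sqrt v,v),\qquad \frac{w}{1-w}=e^{(y^2-z^2)/2}.
$$

Let $s(\gamma)$ equal $1-z^{-2}$ for $\gamma>0$ and $z^{-2}$ otherwise, and let $\phi$ be the standard normal density. The scheme is as follows.

- $Z$ equals $0$ with probability $p_0$, and each of $\pm1$ with probability $(1-p_0)/2$.
- Given $Z=0$, $\gamma\sim\mathcal N(z\sqrt v,v)$. Given $Z\neq0$, $\gamma$ has density $2\phi s$.
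- $\beta=Z\gamma$.

Since $s(\gamma)+s(-\gamma)=1$ almost everywhere, $\beta$ has the correct prior.

By symmetry, assume $y\ge0$. The posterior restricted to $Z=0$ is $(1-w)\mathcal N(z\sqrt v,v)$. Restricted to $Z=1$, it is $w\,s(\gamma)\,\mathcal N(y\sqrt v,v)(d\gamma)$. Choose $q(Z=1)=w$, $q(Z=0)=1-w$ and $q_\gamma=\mathcal N(\bar y\sqrt v,v)$, where $\bar y=wy+(1-w)z$. Then
$$
\mathrm{KL}(q\|\Pi)=\tfrac12w(1-w)(y-z)^2-w\,\mathbb E_q\log s(\gamma).
$$

We have $w(1-w)\le e^{-|y^2-z^2|/2}\le e^{-z|y-z|/2}$, so the first term is $O(z^{-2})$ uniformly in $y$. Also $\bar y\ge z/2$, because $w\le1/2$ when $y\le z$. The second term is therefore at most
$$
-\log(1-z^{-2})+2e^{-z^2/8}\log z=O(z^{-2}).\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 2

I repeatedly use a standard consequence of the data processing inequality. For probability measures $q,\Pi$ and an event $E$,
$$
q(E)\log\frac1{\Pi(E)}\le\mathrm{KL}(q\|\Pi)+\mathsf h(q(E))\le\mathrm{KL}(q\|\Pi)+\log2, \tag{2}
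$$
where $\mathsf h$ is binary entropy. Write $\mathrm{aff}(g,\nu)=\int\sqrt{dg\,d\nu}$ for the Hellinger affinity.

### B.1 A property of slabs

**Lemma 5.** *For each $\rho\in(0,1)$ there is a finite $D=D(\rho,m,d)$ with the following property. For any probability measure $\nu$ on $\mathcal U_i$, there is a probability measure $\nu^*$ such that $\mathrm{KL}(g\|\nu^*)\le D$ whenever $g$ is supported on $\mathcal Z_i$ or is a slab with $\mathrm{aff}(g,\nu)\ge\rho$.*

*Proof.* It suffices to treat the three types of $g$ separately, since averaging the three resulting measures costs at most $\log3$. For distributions on $\mathcal Z_i$, use the uniform measure.

Fix one type of slab. Suppose $g_1,\dots,g_J$ have affinity at least $\rho$ with $\nu$ and pairwise affinities below $\rho^2/2$. By Cauchy–Schwarz,
$$
J^2\rho^2\le\Big\|\sum_l\sqrt{g_l}\Big\|_2^2\le J+J^2\rho^2/2,
$$
so $J\le2/\rho^2$. Take a maximal such collection. Every slab under consideration has affinity at least $\rho^2/2$ with one of its members.

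It is now enough, given a slab $g_0$, to find $g_0^*$ such that $\mathrm{KL}(g\|g_0^*)$ is bounded in terms of $\rho$ and $d$ for all $g$ of the same type with $\mathrm{aff}(g,g_0)\ge\rho^2/2$. Averaging over the collection then costs at most $\log J$. The supports of such $g$ and $g_0$ have the same affine hull, since otherwise the two measures would be singular. If the hull is a point, take $g_0^*=g_0$. Otherwise choose coordinates on it in which $g_0$ has mean zero and identity covariance.

*Gaussian slabs.* After a rotation, $g$ has independent coordinates with means $\theta_l$ and variances $e^{2x_l}$. Then
$$
-\log\mathrm{aff}(g,g_0)=\sum_l\Big[\frac{\theta_l^2}{4(1+e^{2x_l})}+\frac12\log\cosh x_l\Big],
$$
$$
\mathrm{KL}(g\|g_0)=\frac12\sum_l\big[\theta_l^2+e^{2x_l}-1-2x_l\big].
$$
The first sum is at most $\log(2/\rho^2)$, which bounds every $|x_l|$. On that bounded range, each term of the second sum is at most a constant times the corresponding term of the first. So $g_0^*=g_0$ works, with no dependence on dimension.

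*Log-concave slabs.* By [14, Theorem 5(a)], a log-concave density with mean zero and identity covariance in dimension at most $d$ is bounded by $Ce^{-c|x|}$, where $c,C>0$ depend only on $d$. Project onto any unit vector. This preserves log-concavity and cannot decrease affinity. If the projection of $g$ has mean $\theta$ and standard deviation $s$, then
$$
\rho^2/2\le Cs^{-1/2}\int e^{-c|x|/2-c|x-\theta|/(2s)}dx\le C'\min(s^{1/2},s^{-1/2})\,e^{-c|\theta|/(4+4s)}.
$$
The last step applies $|x|+|x-\theta|/s\ge|\theta|/(1+s)$ to half of the exponent.

Hence $s$, $1/s$ and $|\theta|$ are bounded in every direction. The envelope bound, applied to $g$ after standardizing, now bounds $\sup g$. Taking $g_0^*$ to be a product of standard Cauchy distributions gives
$$
\mathrm{KL}(g\|g_0^*)\le\log\sup g+\sum_l\mathbb E_g\log\big(\pi(1+x_l^2)\big),
$$
which is bounded. ∎

### B.2 Posterior draws rarely reveal a second location

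Take $\delta<1$. The main task is to prove the following for large $M$.

**Claim.** *With probability at least $1-\delta$ over $A$, no $q$ in the family with $\mathrm{KL}(q\|\Pi_A)\le G$ gives mass at least $\delta$ to each of $r+1$ cells $C_{k,A_k}$.*

Set
$$
H=M^{1/32},\qquad \kappa=\frac{\delta}{2r+2},\qquad \Gamma=2e^{2(G+\log2)/\kappa},\qquad \rho=\frac{\kappa}{2\sqrt\Gamma}.
$$
Of these, only $H$ depends on $M$.

Let $\bar\mu=(KM)^{-1}\sum_{k,b}\mu_{k,b}$. A superscript $T\subset[n]$ denotes the marginal on the factors in $T$. Let $\ell^T_{k,b}=d\mu^T_{k,b}/d\bar\mu^T$. Choose nonnegative versions with $\sum_{k,b}\ell^T_{k,b}=KM$ everywhere, $\ell^{[n]}_{k,b}=KM$ on $C_{k,b}$, and $\ell^\varnothing_{k,b}=1$.

Say that $u_T$ *reveals* $(k,b)$ if $\ell^T_{k,b}(u_T)>H^4$. For fixed $u_T$ and $k$,
$$
\text{the fraction of }b\in[M]\text{ such that }u_T\text{ reveals }(k,b)\text{ is at most }KH^{-4}. \tag{3}
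$$
Let $R_i(k,b)\subset\mathcal U_i$ be the set of values of $u_i$ that reveal $(k,b)$. Define a measure of total mass two by
$$
\omega_i=\bar\mu^{\le i}\otimes\bar\mu^{>i}+\bar\mu^{<i}\otimes\bar\mu^{\{i\}}\otimes\bar\mu^{>i}.
$$

For $u\in C_{j,b'}$, the *pivot* $\tau=\tau(u)$ is the least $i$ such that the prefix $u_{\le i}$ reveals $(j,b')$. It exists because $KM>H^4$. Let $\nu_u$ be the measure on $\mathcal U_\tau$ given by Lemma 5 for $\nu=\mu_{j,b'}^{\{\tau\}}$ and the above $\rho$. For $k\ne j$, say that $u$ *leaks* $(k,b)$ if any of the following holds:

- (i) some prefix of $u$ reveals $(k,b)$;
- (ii) $u_{>\tau}$ reveals $(k,b)$;
- (iii) $\omega_\tau(C_{k,b})>H^4/M$;
- (iv) $\nu_u(R_\tau(k,b))>H^{-2}$.

Fix $k$, draw $u\sim\bar\mu$, and independently draw $b$ uniformly from $[M]$. The four events have small probability:

- The sequence $\ell^{\le i}_{k,b}$ is a nonnegative $\bar\mu$-martingale with mean one. By Doob's inequality, (i) has probability at most $H^{-4}$.
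- By (3), (ii) has probability at most $KH^{-4}$.
- The cells are disjoint, so (iii) has probability at most $2H^{-4}$.
- By (3) and Markov's inequality, (iv) has probability at most $KH^{-2}$.

The total is at most $4KH^{-2}$.

Let $B_a$ be the set of points that lie outside $\bigcup_kC_{k,a_k}$ or leak some $(k,a_k)$. By (1),
$$
\mathbb E\,\mu_A(B_A)\le\sum_k\frac1K\sum_{j\ne k}\sum_{b',b}\frac{\Lambda}{M^2}\,\mu_{j,b'}\{u\text{ leaks }(k,b)\}\le4\Lambda K^2H^{-2}.
$$
So $\mu_A(B_A)\le1/H$ with probability at least $1-4\Lambda K^2/H$, which exceeds $1-\delta$ for large $M$.

Fix a value $a$ with $\mu_a(B_a)\le1/H$, and fix $q$ in the family with $\mathrm{KL}(q\|\Pi_a)\le G$. Write $C_k=C_{k,a_k}$ and $B=B_a$, and abbreviate "reveals $(k,a_k)$" to "reveals $k$". By (2), every event $E$ satisfies
$$
\mu_a(E)\le1/H\quad\Longrightarrow\quad q(E)\le\eta:=\frac{G+\log2}{\log(H/2)}. \tag{4}
$$
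In particular, $q(B)\le\eta$. Note that $\eta\to0$ as $M\to\infty$.

### B.3 One factor carries all the locations

**Step 1: some block reveals the location.** Suppose $\omega_i(C_k)\le H^4/M$. Split the factors into blocks, either as $(\le i,\,>i)$ or as $(<i,\,\{i\},\,>i)$. I show that
$$
q\{u\in C_k:\text{no block of }u\text{ reveals }k\}\le2\eta. \tag{5}
$$

For each block $T$, take densities with respect to $q^T+\bar\mu^T$. Consider the points of $C_k$ at which $q^T>H^4\mu_{k,a_k}^T$ for some block. They have $\mu_a$-probability at most $3H^{-4}$, and hence $q$-probability at most $\eta$ by (4).

At the other points of the event in (5), $q^T\le H^8\bar\mu^T$ for every block. Since $q$ is a product and there are at most three blocks, these points have $q$-probability at most
$$
H^{24}\omega_i(C_k)\le H^{28}/M=H^{-4}\le\eta.
$$
This proves (5).

**Step 2: draws in different cells share a pivot.** Call a pair $(u,u')$ *good* if both conditions below hold:

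- neither point is in $B$;
- if $u\in C_j$ and $u'\in C_k$ with $j\ne k$, then $\tau(u)=\tau(u')$ and $u'_{\tau(u)}$ reveals $k$.

I show that independent draws $U,U'\sim q$ form a good pair with probability at least $1-10K\eta$.

Let $\sigma(u)$ be the least $i$ such that $u_{\le i}$ reveals some $k$, or $n$ if there is none. This is a stopping time, and by (i) it equals $\tau(u)$ outside $B$. Because $q$ is a product, both spliced points
$$
V=(U_{\le\sigma(U)},U'_{>\sigma(U)}),\qquad V'=(U'_{\le\sigma(U')},U_{>\sigma(U')})
$$
have law $q$. Discard the event that one of $U,U',V,V'$ lies in $B$, at a cost of $4\eta$.

Given $U\in C_j\setminus B$, condition (iii) fails for every $(k,a_k)$ with $k\ne j$. So Step 1 applies to $U'$ with $i=\tau(U)$. Discard the events in (5) for these $k$ and both splittings, and do the same with $U$ and $U'$ exchanged. The total discarded probability is at most $4\eta+8K\eta\le10K\eta$.

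On what remains, suppose $U\in C_j$ and $U'\in C_k$ with $j\neq k$, and put $i=\tau(U)$. The prefix $V_{\le i}=U_{\le i}$ reveals $j$. As $V\notin B$, condition (i) forces $V\in C_j$, and then $\tau(V)=i$. By (ii), the block $V_{>i}=U'_{>i}$ does not reveal $k$.

The two-block splitting now shows that $U'_{\le i}$ reveals $k$, so $\tau(U')\le\tau(U)$. By symmetry the pivots are equal. Hence $U'_{<i}$ does not reveal $k$ either, and the three-block splitting shows that $U'_i$ does. The pair is good.

**Step 3: the pivot is deterministic.** Suppose, contrary to the Claim, that $q(C_k)\ge\delta$ for each $k$ in a set $\mathcal K$ of size $r+1$. Take $M$ large enough that $10K\eta<\delta^2/4$. Define
$$
E_k(i)=\{u\in C_k\setminus B:\ \tau(u)=i,\ u_i\in R_i(k,a_k)\}.
$$

By Step 2 and averaging, for each $j\in\mathcal K$ there is $u^j\in C_j\setminus B$ such that $(u^j,U')$ is good with probability at least $1-\delta/2$. Put $i_j=\tau(u^j)$. Then $q(E_k(i_j))\ge\delta/2$ for every other $k\in\mathcal K$.

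The set $E_k(i_j)\times E_j(i_k)$ has probability at least $\delta^2/4$, so it contains a good pair. Hence $i_j=i_k$. There is therefore one index $i$ such that $E_k:=E_k(i)$ satisfies $q(E_k)\ge\delta/2$ for all $k\in\mathcal K$.

### B.4 Each location needs its own slab

Write $q_i=\sum_{c=0}^rw_cg_c$, where $g_0$ is supported on $\mathcal Z_i$ and $g_1,\dots,g_r$ are slabs. Let $q^{(c)}$ be $q$ with factor $i$ replaced by $g_c$, so that $q=\sum_cw_cq^{(c)}$. For each $k\in\mathcal K$, choose $c_k$ with $w_{c_k}q^{(c_k)}(E_k)\ge\kappa$. Then
$$
g_{c_k}(R_i(k,a_k))\ge\kappa. \tag{6}
$$

Since $|\mathcal K|=r+1$, there are distinct $j,k\in\mathcal K$ such that either $c_k=0$ or $c_k=c_j\ne0$. Put $g=g_{c_k}$ and $\nu=\mu^{\{i\}}_{j,a_j}$.

In the second case, $\mathrm{aff}(g,\nu)\ge\rho$. To see this, take densities with respect to $g+\nu$ and let $F=\{g>\Gamma\nu\}$, so that $\nu(F)\le1/\Gamma$. For $M\ge\Gamma$, the event $\{u\in C_j:u_i\in F\}$ has $\Pi_a$-probability at most $2/\Gamma$. By (2), its $q$-probability is at most $\kappa/2$. Consequently
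$$
g(F^c)\ge w_{c_j}q^{(c_j)}(E_j)-\kappa/2\ge\kappa/2,
\qquad
\mathrm{aff}(g,\nu)\ge g(F^c)/\sqrt\Gamma\ge\rho.
$$

Now pick any $u\in E_j$. In both cases, Lemma 5 gives $\mathrm{KL}(g\|\nu_u)\le D$. Since $u\notin B$, condition (iv) fails, so $\nu_u(R_i(k,a_k))\le H^{-2}$. Together with (2) and (6), this yields
$$
2\kappa\log H\le D+\log2.
$$
This is false for large $M$, which proves the Claim.

To obtain part 1 of the theorem, apply the Claim with $\delta'=\delta/(K+1)$. The mass outside the $r$ heaviest cells is then at most $K\delta'+\eta\le\delta$.

For part 2, only $q$ with $\mathrm{KL}(q\|\Pi_A)\le\log K$ need be considered. Apply part 1 with $\max(G,\log K)$ in place of $G$ and a tolerance $\delta''\le\min(\delta,1/2)$. A union of $r$ cells has $\Pi_A$-probability at most $r/K+1/M$. For $r<K$, the first inequality in (2) gives
$$
\mathrm{KL}(q\|\Pi_A)\ge(1-\delta'')\log\frac1{r/K+1/M}-\mathsf h(\delta'').
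$$
This is at least $\log(K/r)-\delta$ for small $\delta''$ and large $M$. For $r=K$, part 2 is trivial. ∎

## Appendix C: Proof of Theorem 3

**Lifting.** Given a scheme, send a distribution of $\beta$ with density $f$ relative to the spike-and-slab prior to the measure $f(h(u))\Pi_0(du)$. This operation preserves mixtures and total variation distances. It sends the posterior of $\beta$ to $\Pi$, and a distribution on a set $C$ to one on $h^{-1}(C)$. It therefore suffices to verify the hypotheses of Theorem 2 for $\beta$, using modes that are absolutely continuous with respect to the prior.

**The datasets.** Number the positions $0,\dots,P-1$. Define $z>0$ by
$$
p_0e^{-z^2/2}=(1-p_0)\varepsilon,
$$
so that $z\sim\sqrt{2\log(1/\varepsilon)}$. Let $L=\lfloor z^{1/8}\rfloor$, and draw $\alpha_0,\dots,\alpha_{P-1}$ independently and uniformly from $[L]$. For $j\ge1$, put $s_j=\alpha_jz^{-3/4}\le z^{-5/8}$ and $c_j=(1-s_j^2)^{1/2}$.

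Let $\mathbf W$ have columns $e_0$ and $c_je_j-s_je_0$ for $j\ge1$. Set
$$
y=(1+\alpha_0\varepsilon z^{1/4},\ \varepsilon z,\ \dots,\ \varepsilon z),\qquad \mathbf X=\mathbf W^T\mathbf W,\qquad\hat\beta=\mathbf W^Ty.
$$
These $L^P$ datasets form $\mathcal D$. Each $\mathbf X$ is a positive definite correlation matrix, and $\mathbf X\to\mathbf I$ uniformly. The likelihood is proportional to $\exp\{-|y-\mathbf W\beta|^2/(2\varepsilon^2)\}$.

**The modes.** Index the $K=2^{P-1}$ modes by sets $S\subset\{1,\dots,P-1\}$. Put $M=PL$ and
$$
A_S=\alpha_0+\sum_{j\in S}\alpha_j\in[M].
$$
The vector $A$ determines the dataset. If $j\in S\setminus S'$, then $(\alpha_0,\alpha_j)\mapsto(A_S,A_{S'})$ is injective once the other $\alpha$'s are fixed. So (1) holds with $\Lambda=P^2$.

Let $\xi_{S,b}$ equal $1+b\varepsilon z^{1/4}$ at position $0$, $\varepsilon z$ on $S$, and zero elsewhere. The cell $C_{S,b}$ consists of the vectors with support $\{0\}\cup S$ that lie within distance $\varepsilon z^{1/4}/3$ of $\xi_{S,b}$. These cells are disjoint. Let $\mu_{S,b}$ be $\mathcal N(\xi_{S,b},\varepsilon^2\mathbf I)$ on the coordinates $\{0\}\cup S$, conditioned on $C_{S,b}$. The conditioning removes probability $O(e^{-c\sqrt z})$.

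**The posterior.** On the support $\{0\}\cup S$, change variables to
$$
w_0=\Big(\beta_0-\sum_{j\in S}s_j\beta_j-y_0\Big)\Big/\varepsilon,\qquad w_j=(c_j\beta_j-\varepsilon z)/\varepsilon\quad(j\in S).
$$
Each excluded position contributes $p_0e^{-z^2/2}=(1-p_0)\varepsilon$. So prior times likelihood on this support equals
$$
\big((1-p_0)\varepsilon\big)^P\,\Big(e^{-|\beta|^2/2}\prod_{j\in S}c_j^{-1}\Big)\,\mathcal N(0,\mathbf I)(dw).
$$
Here $|\beta-e_0|=O(\varepsilon(z+|w|))$, and $e^{-|\beta|^2/2}$ is Lipschitz. The middle factor is therefore $e^{-1/2}+O(z^{-1/4}(1+|w|))$.

The affine map $w\mapsto(\beta-\xi_{S,A_S})/\varepsilon$ has matrix $\mathbf I+O(z^{-5/8})$ and offset $O(z\max_js_j^2)=O(z^{-1/4})$. By Pinsker's inequality, it changes the standard Gaussian by $O(z^{-1/4})$ in total variation.

Supports that omit position $0$ are negligible. The vector $e_0+\sum_j(s_j/c_j)e_j$ is orthogonal to columns $1,\dots,P-1$ of $\mathbf W$. It has norm at most $2$ and inner product at least $1$ with $y$. So the likelihood on those supports is at most $e^{-1/(8\varepsilon^2)}$.

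Altogether, the posterior is within total variation $O(z^{-1/4})$ of $K^{-1}\sum_S\mu_{S,A_S}$, uniformly on $\mathcal D$. This is below $1/M$ for small $\varepsilon$. Property 1 follows, and Theorem 2 with $G=1/\delta$ gives property 2.

**The converse.** Use one factor for all of $\beta$, ranging over mixtures of $r$ Gaussians. The posterior conditioned on its $r$ most probable supports belongs to this family. Its divergence from the posterior is at most $\log(2^P/r)$.

If $r=2^t$, one can instead write $\beta_j=Z_j\gamma_j$ at $P-t$ positions, with independent Bernoulli $Z_j$ and standard Gaussian $\gamma_j$. Give each $Z_j$ its own factor. Put the $\gamma_j$ and the other $t$ coefficients into a single factor, which mixes $2^t$ Gaussians, one for each zero pattern of those $t$ coefficients. The posterior conditioned on the most probable value of $Z$ belongs to this family. Its divergence is at most $(P-t)\log2$. ∎

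## Appendix D: Proof of Theorem 4

**One locus.** The correlation matrix of a locus has eigenvalues $1$, $1/10$ and $1+9(K-1)/10$, the last with eigenvector $\mathbf 1$. It is thus positive definite. Let $M=\lfloor\varepsilon^{-1/4}\rfloor$ and
$$
v_b=\sqrt2\,\big(\cos(\pi/4+b\sqrt\varepsilon),\ \sin(\pi/4+b\sqrt\varepsilon)\big),\qquad b\in[M].
$$
For small $\varepsilon$, these vectors are more than $\sqrt\varepsilon$ apart, and they tend uniformly to $(1,1)$. For $a\in[M]^K$, let $\hat\beta$ equal $v_{a_k}$ on pair $k$. The set $\mathcal D_\varepsilon$ contains all choices of $a$ at all loci.

The posterior factorizes over loci. Within a locus, a support $S$ has unnormalized posterior weight
$$
e^{-|S|/(4\varepsilon^2)}\det(\mathbf I+\mathbf X_S/\varepsilon^2)^{-1/2}\exp\Big\{\frac{\hat\beta_S^T(\mathbf X_S+\varepsilon^2\mathbf I)^{-1}\hat\beta_S}{2\varepsilon^2}\Big\}.
$$
The $K$ pairs have exactly equal weights, since each has $\mathbf X_S=\mathbf I$ and $|\hat\beta_S|^2=2$. For every $S$, the logarithm of the weight multiplied by $\varepsilon^2$ converges, uniformly in $a$, to
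$$
f(S)=\tfrac12\mathbf 1^T\mathbf X_S^{-1}\mathbf 1-|S|/4.
$$
The first term is the maximum of $\mathbf 1^T\beta-\beta^T\mathbf X\beta/2$ over vectors supported in $S$. It therefore increases with $S$ and is at most $K/(1+9(K-1)/10)<10/9$. This gives the following values.

| Support $S$ | $f(S)$ |
|---|---|
| empty | $0$ |
| one position | $1/4$ |
| one of the $K$ pairs | $1/2$ |
| two positions from different pairs | $20/29-1/2<1/5$ |
| three or more positions | at most $10/9-3/4=13/36$ |

Hence supports other than the $K$ pairs have total posterior probability $O(e^{-c/\varepsilon^2})$.

Given that the support is pair $k$, its coefficients have posterior
$$
\mathcal N\Big(\frac{v_{a_k}}{1+\varepsilon^2},\ \frac{\varepsilon^2}{1+\varepsilon^2}\mathbf I\Big), \tag{7}
$$
which depends on $a$ only through $a_k$. Let $C_{k,b}$ be the event that the support in this locus is pair $k$, with coefficients within $\sqrt\varepsilon/2$ of $v_b$. These cells are disjoint. Let $\mu_{k,b}$ be (7) with $a_k=b$, conditioned on $C_{k,b}$. The posterior of the locus is then within total variation $O(e^{-c/\varepsilon})\le1/M$ of $\mu_a$.

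**Lower bound.** Fix a scheme of order $r$ and $\delta<1/(2N)$, and draw $\hat\beta$ uniformly from $\mathcal D_\varepsilon$. For each locus, condition on the data at the other loci, and take the product of each $\mu_{k,b}$ with their posterior. Lift as in Appendix C and apply Theorem 2 with $\Lambda=1$ and $G=N\log K$.

Once $\varepsilon$ is small enough, independently of the scheme, a union bound gives a dataset on which part 1 of Theorem 2 holds at every locus. On that dataset, any $q$ with divergence at most $G$ gives mass at least $1-N\delta$ to an event that restricts each locus to $r$ pairs. This event has posterior probability at most $(r/K)^N$. By (2), the gap is at least
$$
(1-N\delta)N\log(K/r)-\mathsf h(N\delta).
$$
Letting $\varepsilon\to0$ and then $\delta\to0$ gives the lower bound.

**Upper bound.** Take $U=\beta$. Let $q$ be the posterior conditioned on the event that, at every locus, the support is one of the first $r$ pairs. Its divergence is $N\log(K/r)+o(1)$, uniformly on $\mathcal D_\varepsilon$.

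This $q$ is a product over loci, and each factor is a mixture of $r$ Gaussians with fixed, non-overlapping supports. When $r=1$, the covariance in (7) is diagonal, so $q$ is a product over positions. It then belongs to the coordinatewise spike-and-slab family of [1]. ∎
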